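# A short proof of a corrected stability theorem for dead-zone Kalman filter training of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rubio and Yu stated that dead-zone Kalman filter training keeps the weights and the identification error bounded, and drives the output error to the set $e^2\le3\bar\zeta^2$, where $\bar\zeta$ bounds the modelling error. As printed, the convergence claim is false, because the covariance test in their algorithm can never be passed. We remove this test, as they do in a remark, and hold the covariance fixed in the dead zone. For constant ideal weights, bounded regressors and small process-noise covariance, we then prove all three conclusions with the same constant 3. The proof exhibits one nonnegative function that falls by a fixed amount at each update, so training stops after finitely many updates. Examples show that convergence can fail if either repair or the smallness condition is omitted.**

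## I. Introduction

Recurrent neural networks are widely used to identify nonlinear plants whose equations are unknown. Gradient training is cheap but often slow. A common alternative regards the weights as the state of an extended Kalman filter, as in [9] for feedforward networks and [6] for recurrent ones. Since a network seldom fits the plant exactly, one adds a dead zone, which suspends learning when the output error is comparable to the modelling error.

The usual stability analysis tries to make the quadratic form $Q=\tilde\theta^TP^{-1}\tilde\theta$ decrease, where $\tilde\theta$ is the weight error and $P$ is the covariance. [2] achieves this for least squares with a dead zone whose width depends on $P$. [1] and [4] design other selective least-squares updates for bounded noise, while [3] treats the Kalman filter under stochastic assumptions. [10] uses a dead zone of fixed width and holds $P$ inside it, but retunes the measurement covariance at each update. Theorem 1 of Rubio and Yu [7] concerns a fixed width and a fixed measurement covariance. Their argument combines a long expansion of $\Delta Q$, eigenvalue bounds for $P$, and a study of the excursions of the error from the residual set. (We have not consulted the journal version [8]. All comments here refer to [7].)

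That theorem cannot be proved exactly as printed. Its algorithm never changes the weights, so the boundedness claims are immediate and the convergence claim is false. Moreover, once updates are allowed, $Q$ can increase.

In this paper we prove the conclusions of that theorem for the repaired algorithm, with bounded regressors and small process noise, by counting the updates. An update that fails to lower $Q$ enough must lower the trace of $P$, so a combination of the two always falls. No excitation condition, lower bound on $P$ or excursion argument is needed. A second theorem lets the regressor grow linearly with the weights, at the price of a stricter smallness condition.

The ingredients have precedents. The one-step estimate (8) below is classical least-squares algebra [2]. Bounding the number of corrections by a potential goes back to [5] and [11]. To our recollection, adding $\operatorname{tr}P$ to $Q$ is a device of Lozano-Leal [4], used there with a specially designed dead zone. The contribution here is inequality (7), which makes these ideas work for a fixed dead zone, together with the counterexamples.

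## II. Kalman filter training of recurrent neural networks

In [7] the plant $x(k+1)=f[x(k),u(k)]$, $x(k)\in\mathbb R^n$, is identified by the network

$$\hat x(k+1)=A\hat x(k)+V_{1,k}\sigma[W_{1,k}x(k)]+V_{2,k}\phi[W_{2,k}x(k)]u(k).\tag{1}$$

It has $m$ hidden nodes, and $A=\operatorname{diag}(a_i)$ with $|a_i|<1$. The network is linearized in its weights, and each coordinate $i$ has its own filter. We fix $i$ and omit it where possible. The linearized model is

$$\begin{aligned}x_i(k+1)&=a\,x_i(k)+g_k+B_k^T\theta+\zeta_k,\\ \hat x_i(k+1)&=a\,\hat x_i(k)+g_k+B_k^T\hat\theta_k .\end{aligned}\tag{2}$$

Here $g_k$ is the known contribution of the initial weights, and $B_k\in\mathbb R^d$, $d=4m$, is the regressor. The vector $\theta$ of ideal weights is constant, and $\hat\theta_k$ is its estimate. The modelling error $\zeta_k$, which includes the Taylor remainder, is assumed throughout to satisfy $|\zeta_k|\le\bar\zeta$ with $\bar\zeta>0$.

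Put $\tilde\theta_k=\hat\theta_k-\theta$. The output error is

$$e_k=B_k^T\tilde\theta_k-\zeta_k .\tag{3}$$

By (2), the identification error $\epsilon_k=\hat x_i(k)-x_i(k)$ obeys

$$\epsilon_{k+1}=a\epsilon_k+e_k .\tag{4}$$

Symmetric matrices are compared as quadratic forms, and $|\cdot|$ is the Euclidean norm. Choose a matrix $P_1>0$, process-noise covariances $R_{1,k}\ge0$ (written $R_1$ when constant), and a scalar $R_2>0$. With $r_k=R_2+B_k^TP_kB_k$, an *update* is the Kalman step

$$\hat\theta_{k+1}=\hat\theta_k-\frac{P_kB_ke_k}{r_k},\qquad P_{k+1}=P_k-\frac{P_kB_kB_k^TP_k}{r_k}+R_{1,k}.\tag{5}$$

*Remark 1:* The proof in [7] uses the same model. A random walk of $\theta$ motivates the gain there, but the error equation [7, (26)] takes $\theta$ constant. That proof also uses the boundedness of $\zeta_k$ and $B_k$.

## III. Stability analysis

Define

$$Q_k=\tilde\theta_k^TP_k^{-1}\tilde\theta_k,\qquad U_k=\frac{R_2}{\bar\zeta^2}\,Q_k,\qquad \mu_k=\frac{|P_kB_k|^2}{r_k}.$$

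Taking traces in (5) shows that, at an update,

$$\operatorname{tr}P_{k+1}=\operatorname{tr}P_k-\mu_k+\operatorname{tr}R_{1,k}.\tag{6}$$

**Lemma 1:** If $P_k>0$ and an update is made with $e_k^2\ge3\bar\zeta^2$, then $P_{k+1}>0$ and

$$U_{k+1}\le U_k-1+\frac{|B_k|^2}{R_2}\,\mu_k .\tag{7}$$

*Proof:* Omit the index $k$ and put $h=B^TPB$, so that $r=R_2+h$. Direct multiplication shows that $P-PBB^TP/r$ is the inverse of $P^{-1}+BB^T/R_2>0$. Hence $P_{k+1}>0$ and $P_{k+1}^{-1}\le P^{-1}+BB^T/R_2$.

Apply this inequality to $\tilde\theta_{k+1}=\tilde\theta-PBe/r$. Since $B^T\tilde\theta=e+\zeta$ and $B^T\tilde\theta_{k+1}=\zeta+R_2e/r$,

$$Q_{k+1}\le Q-\frac{2e(e+\zeta)}{r}+\frac{he^2}{r^2}+\frac1{R_2}\Big(\zeta+\frac{R_2e}{r}\Big)^2=Q+\frac{\zeta^2}{R_2}-\frac{e^2}{r}.\tag{8}$$

Now use $\zeta^2\le\bar\zeta^2$ and $e^2\ge3\bar\zeta^2$, and then $(h-R_2)^2\ge0$:

$$U_{k+1}-U\le1-\frac{3R_2}{r}=-1+\frac{2h-R_2}{r}\le-1+\frac{h^2}{R_2\,r}.$$

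Finally, $h^2\le|B|^2|PB|^2$ by the Cauchy–Schwarz inequality. ■

The dead zone of [7] is built from an error test and a covariance test:

$$\text{(E)}\quad e_k^2\ge3\bar\zeta^2,\qquad\qquad\text{(C)}\quad \frac{P_kB_kB_k^TP_k}{r_k}\ge R_{1,k}.$$

The *two-test rule* [7, (22)] updates exactly when both hold. The *one-test rule* [7, Remark 4] updates exactly when (E) holds. The rules coincide if $R_1=0$.

At all other instants $\hat\theta_{k+1}=\hat\theta_k$. We call the covariance *held* if also $P_{k+1}=P_k$ at those instants, and *running* if it continues to follow (5). In [7] the dead zone is written only into the weight equation, so we count holding $P$ as a repair.

Theorem 1 of [7] asserts that $\hat\theta_k$ and $\epsilon_k$ are bounded and that $e_k$ converges to the residual set, that is, $\limsup e_k^2\le3\bar\zeta^2$. The following is its corrected form.

**Theorem 1:** Consider the model (2) under either rule, with the covariance held. Suppose that $|B_k|\le b$ for all $k$, and that for some $\rho<1$ and some $k_0$,

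$$b^2\operatorname{tr}R_{1,k}\le\rho R_2\qquad(k\ge k_0).\tag{9}$$

Put

$$L_k=U_k+\frac{b^2}{R_2}\operatorname{tr}P_k .$$

(a) At most $L_{k_0}/(1-\rho)$ updates occur from time $k_0$ on.

(b) The weights $\hat\theta_k$ and the errors $e_k$ and $\epsilon_k$ are bounded.

(c) Under the one-test rule, $e_k^2<3\bar\zeta^2$ for all large $k$, and $\limsup|\epsilon_k|\le\sqrt3\,\bar\zeta/(1-|a|)$.

*Proof:* The function $L_k$ is nonnegative and changes only at updates. At an update with $k\ge k_0$, adding $b^2/R_2$ times (6) to (7) gives

$$L_{k+1}\le L_k-(1-\rho).$$

This proves (a). Hence $\hat\theta_k$ takes finitely many values, and $e_k$ is bounded by (3). By (4),

$$\epsilon_k=a^{k-1}\epsilon_1+\sum_{j<k}a^{k-1-j}e_j,$$

which is bounded because $|a|<1$. This proves (b). Under the one-test rule, (E) fails at every instant after the last update, and the same formula gives the bound on $\epsilon_k$ in (c). ■

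*Remark 2:* Condition (9) covers the three choices of process noise proposed in Remarks 1 and 4 of [7]. It is automatic for $R_1=0$, and for $R_{1,k}=\bar R_1/k$ with any $\bar R_1\ge0$. For $R_1=\alpha I$ with $\alpha$ small, it makes "small" explicit: $\alpha<R_2/(db^2)$.

*Remark 3:* The printed theorem uses the two-test rule with $R_1>0$ and $d=4m\ge4$. Take a nonzero vector $v$ orthogonal to $P_kB_k$. Then (C) would imply $0\ge v^TR_1v>0$. So (C) never holds, and the weights are constant, whether the covariance is held or running. For bounded $B_k$, equations (3) and (4) then give the printed boundedness claims for every $R_1>0$. The printed convergence claim is refuted in Example 1.

The main proof is now complete. We add an extension, because the regressor of (1) depends on the weights. Its entries are formed from $\sigma$, $\sigma'V_{1,k}^Tx$, $\phi u$ and $\phi'\operatorname{diag}(u)V_{2,k}^Tx$, so assuming $B_k$ bounded may appear to presuppose (b). If $x$, $u$, the activations and their derivatives are bounded, what is known in advance is that, for some constant $c$,

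$$|B_k|^2\le c\Big(1+\sum_{i=1}^n|\tilde\theta_{i,k}|^2\Big).\tag{10}$$

This is enough when the process noise is sufficiently small.

**Theorem 2:** Run the $n$ filters for the model (2) under either rule, with covariances held and $|\zeta_{i,k}|\le\bar\zeta_i$. Assume (10), and set

$$\tau=1+\sum_i\operatorname{tr}P_{i,1},\qquad \kappa=\frac c{R_2}\max\Big\{1,\ \frac{\tau\max_i\bar\zeta_i^2}{R_2}\Big\}.$$

Let $N$ be an integer larger than $(1+\sum_iU_{i,1})\exp(\kappa\tau)$, and suppose that $\operatorname{tr}R_{1,k}\le1/(nN)$ for all $k$. Then updates occur at fewer than $N$ instants, and conclusions (b) and (c) of Theorem 1 hold for every filter.

*Proof:* Suppose that there are $N$ instants at which some filter updates. Weights and covariances do not change in between, so we may relabel the first $N$ such instants as $j=1,\dots,N$. Put $S_j=1+\sum_iU_{i,j}$, and let $M_j$ be the sum of $\mu_{i,j}$ over the filters that update at $j$.

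Summing (6) gives $\sum_{j\le N}M_j\le\tau$ and $\operatorname{tr}P_{i,j}\le\tau$. Therefore $|\tilde\theta_{i,j}|^2\le\tau Q_{i,j}$, and (10) yields $|B_j|^2/R_2\le\kappa S_j$. By Lemma 1,

$$S_{j+1}\le(1+\kappa M_j)S_j-1\le \exp(\kappa M_j)S_j-1 .$$

Thus the positive numbers $Z_j=S_j\exp(\kappa\sum_{l=j}^NM_l)$ satisfy $Z_{j+1}\le Z_j-1$ for $j\le N$. It follows that $N\le Z_1\le S_1\exp(\kappa\tau)$, contrary to the choice of $N$.

So the weights take finitely many values, and $B_k$ is bounded by (10). Conclusions (b) and (c) follow as before. ■

## IV. Numerical examples

The following examples are computed exactly. Each drops one hypothesis of Theorem 1(c) and has $\limsup e_k^2>3\bar\zeta^2$. The scalar ones extend to any dimension by taking $B_k$ along the first coordinate axis and $P_1$, $R_1$ diagonal.

*Example 1 (the covariance test is kept):* Let $R_1=\alpha I$ with any $\alpha>0$. Take $\zeta_k=0$ and a constant regressor $B\ne0$, as for a plant resting at an equilibrium. Choose initial weights with $B^T\tilde\theta_1=2\bar\zeta$. By Remark 3, the two-test rule gives $e_k^2=4\bar\zeta^2$ for every $k$. This refutes the printed theorem.

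In [7] the failure of (C) is written as $P_kB_kB_k^TP_k/r_k<R_1$, which for matrices is stronger than the negation of (C). With $P_1=\alpha I$, the example meets this stronger condition too. For a running covariance, $P_kB=p_kB$, where

$$p_1=\alpha,\qquad p_{k+1}=\alpha+\frac{R_2p_k}{R_2+|B|^2p_k}.$$

The right side is strictly increasing in $p_k$, and $p_2>p_1$, so $p_{k+1}>p_k$ for all $k$. The only nonzero eigenvalue of $P_kBB^TP_k/r_k$ is therefore $\alpha+p_k-p_{k+1}<\alpha$. For a held covariance, the case $k=1$ suffices.

*Example 2 (the process noise is large):* Use the one-test rule with

$$B_k=R_2=1,\quad P_1=6,\quad R_1=\tfrac{36}{7},\quad \tilde\theta_1=3,\quad \zeta_k=4(-1)^k,\quad\bar\zeta=4.01 .$$

By induction, every instant is an update, $P_k=6$, and $\tilde\theta_k=3(-1)^{k+1}$. Thus $e_k^2=49>3\bar\zeta^2$ for all $k$.

With the same data but $R_1=0$, the first step passes both tests and raises $Q$ from $3/2$ to $21/2$. So the inequality [7, (33)], which would make $Q$ decrease, is false. The cause is in the last line of [7, (32)], where $(B_k^TP_kB_k)^2$ is divided by $r_k^2$ instead of $r_kR_2$.

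*Example 3 (the covariance keeps running):* In Example 2, take $R_1=36/(7\ell)$ for a positive integer $\ell$. After each update, insert $\ell-1$ instants with $B_k=\zeta_k=0$. The running covariance climbs back to $6$, and the same oscillation occurs with arbitrarily small $R_1>0$.

Convergence can also fail for $R_1=0$. Take $R_2=\bar\zeta=1$, $\zeta_k=0$, $P_1=16$ and $\tilde\theta_1=4$. Let $B_k=1$ at $k=33^j$, $j\ge1$, and $B_k=1/4$ otherwise. Then $P_k\le16/k$ and $0<\tilde\theta_k\le4$, so (E) can hold only at $k=33^j$. An update there multiplies $\tilde\theta_k$ by $1/(1+P_k)\ge1-16/33^j$. Since $\sum_j16/33^j=1/2$, we have $\tilde\theta_k\ge2$ for all $k$. Hence $e_k^2\ge4$ at every $k=33^j$.

## V. Conclusions

The stability of the repaired dead-zone filter reduces to one inequality: under the hypotheses of Theorem 1, each update from time $k_0$ on lowers $L_k$ by at least $1-\rho$. For constant ideal weights, bounded modelling error and bounded regressors, the claims of [7] stand as follows.

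| Rule | Process noise | Covariance | Boundedness | Convergence to the residual set |
|---|---|---|---|---|
| Two-test (as printed) | any $R_1>0$ | held or running | true (Remark 3) | false (Example 1) |
| Either | $R_1=0$ | held | true (Theorem 1) | true, in finite time |
| One-test | satisfies (9) | held | true (Theorem 1) | true, in finite time |
| One-test | large | held or running | not claimed here | can fail (Example 2) |
| One-test | zero or small | running | not claimed here | can fail (Example 3) |

## References

[1] S. Dasgupta and Y.-F. Huang, Asymptotically convergent modified recursive least-squares with data-dependent updating and forgetting factor for systems with bounded noise, *IEEE Trans. Information Theory*, Vol. 33, No. 3, 383–392, 1987.

[2] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, Englewood Cliffs, NJ, 1984.

[3] L. Guo, Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence, *IEEE Trans. Automatic Control*, Vol. 35, No. 2, 141–147, 1990.

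[4] R. Lozano-Leal, *Robust adaptive regulation without persistent excitation*, NASA Technical Memorandum 100571, 1988.

[5] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata*, Vol. 12, 615–622, 1962.

[6] G. V. Puskorius and L. A. Feldkamp, Neurocontrol of nonlinear dynamical systems with Kalman filter trained recurrent networks, *IEEE Trans. Neural Networks*, Vol. 5, No. 2, 279–297, 1994.

[7] J. de J. Rubio and W. Yu, Dead-zone Kalman filter algorithm for recurrent neural networks, *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, 2005.

[8] J. de J. Rubio and W. Yu, Nonlinear system identification with recurrent neural networks and dead-zone Kalman filter algorithm, *Neurocomputing*, Vol. 70, 2460–2466, 2007.

[9] S. Singhal and L. Wu, Training multilayer perceptrons with the extended Kalman algorithm, *Advances in Neural Information Processing Systems 1*, 133–140, 1989.

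[10] N. M. Vural, S. Ergüt and S. S. Kozat, An efficient and effective second-order training algorithm for LSTM-based adaptive learning, arXiv:1910.09857.

[11] V. A. Yakubovich, Recurrent finitely convergent algorithms for solving systems of inequalities, *Doklady Akademii Nauk SSSR*, Vol. 166, No. 6, 1308–1311, 1966.
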